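# THE LENGTH OF SOLUTION HORIZONS IN UNDISCOUNTED INFINITE HORIZON OPTIMIZATION WITH INDEPENDENTLY PERTURBED COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many periods of data are needed to find the first decision of an efficient, and hence average optimal, solution of a nonstationary deterministic dynamic program with randomly perturbed costs. The problem has at most $m$ decisions per state and at most $W\le m^R$ states per period, and every state leads to every state $R$ periods later. The arc costs are independent, lie in $[-B,B]$, and have unimodal densities bounded by $\varphi\ge4/B$. The data are otherwise arbitrary. Let
$$\Lambda=\log\frac{m\varphi RB}{\log W},\qquad \Gamma=\Lambda+\sqrt{\Lambda\log W}.$$
We prove that the efficient solution is almost surely unique, and that the forward algorithm of Schochetman and Smith stops at an expected horizon of at most $e^{C\Gamma}$. For $m\ge3$ and $R,W\ge4$, we construct problems on which every algorithm that certifies the first decision needs an expected horizon of at least $e^{c\Gamma}$. The constants $c,C>0$ are absolute. In particular, for fixed $m\ge3$, $\varphi$ and $B$, the worst expected horizon is $\exp(\Theta(\sqrt R))$, although the number of states may be exponential in $R$.

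## 1. Introduction

A planner with an unbounded future can act only on a finite forecast. The theory of infinite horizon optimization therefore asks when a finite amount of data determines the first optimal decision, and how much data that takes (Bean and Smith [1984], Bes and Sethi [1988], Chand, Hsu, and Sethi [2002]). The question is hardest without discounting, since distant costs then weigh as much as present ones.

Schochetman and Smith [1998] call a strategy *efficient* if it arrives at each of its states as cheaply as possible. They prove that efficient solutions exist and that, under a bounded reachability condition, they are average optimal. Their forward algorithm stops at the first horizon $\tau$ at which the optimal paths to all states agree on the first decision. They show that $\tau$ is finite if the efficient solution is unique. They regard this hypothesis as strong, but report that similar stopping rules are usually met in practice. They give no estimate of $\tau$.

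In this paper, we find the size of $\tau$ in the framework of smoothed analysis (Spielman and Teng [2004], Beier and Vöcking [2006]). An adversary chooses the network and a unimodal density for the cost of each arc, subject only to the bounds $m,W,R,B,\varphi$ above. The costs are then drawn independently. For $m\ge3$, $R\ge4$, $4\le W\le m^R$ and $\varphi B\ge4$, we prove that
$$c\,\Gamma\ \le\ \log\,\sup\mathbb E\,\tau\ \le\ C\,\Gamma ,$$
where the supremum is over the adversary's choices. The logarithm of the worst expected horizon is thus determined up to an absolute factor, in all five parameters at once. The lower bound is not special to the forward algorithm, because on our examples the early data do not determine the first decision.

When $m,\varphi,B$ are fixed and $W=m^R$, the answer is $\exp(\Theta(\sqrt R))$. So the forecast required grows more slowly than any power of the number of states allowed, but faster than any power of the reachability time. Our proof uses independence across arcs, and we make no claim about correlated perturbations.

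We are not aware of a published bound on $\tau$ for this class of problems. Lortz, Dolinskaya, Ghate, and Smith [2015] characterize when an optimal first decision can be detected in finite time. In max-plus algebra, the merging of optimal paths corresponds to a matrix product having rank one. Mairesse [1997] and Merlet [2010] study this property for stationary random matrices, and the latter shows that it is generic. Kennedy-Cochran-Patrick, Sergeev, and Berežný [2019] bound the time needed in the nonstationary case, assuming that all the matrices share a unique critical loop. Isolation estimates, such as those of Beier and Vöcking [2006], show that the best solution wins by a small margin. The stopping rule may need a margin of order $RB$, which can be far larger than the noise.

Our upper bound starts by conditioning on an optimal path and on the costs off it. The costs on the path are then, after one further conditioning, uniform on a polytope with one constraint for each time window. We examine the shadow prices of these constraints on shorter and shorter windows. At each halving of the time scale, either the price rises by a factor of about $1+\varepsilon$, or some constraints can be relaxed so that the log-volume rises by about $1/\varepsilon$. Bounds on the total rise of each quantity limit the number of scales to about $\Lambda/\varepsilon+\varepsilon\log W$. The best choice of $\varepsilon$ gives $\Gamma$.

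We borrow two ideas from statistical mechanics. The first is to deform a configuration in two opposite directions and multiply the Jacobians. This goes back to Pfister [1981], and was developed for hard constraints by Richthammer [2007] and Miłoś and Peled [2015]. Dembin, Elboim, and Peled [2024] use a related argument for planar geodesics. The second is the hierarchical lattice of Derrida and Griffiths [1989], a variant of which gives our lower bound.

In section 2, we formulate the problem. Section 3 introduces the polytope, and section 4 studies its prices. The upper bound is proved in section 5 and the lower bound in section 6. In section 7, we apply the upper bound to equipment replacement.

## 2. Problem Formulation

Let $S_j$ be the finite set of states at the end of period $j$, with $S_0=\{s_0\}$. A decision in period $j$ is an arc $e$ from $S_{j-1}$ to $S_j$, with cost $\omega(e)$. Parallel arcs are allowed. Every state has an outgoing arc, and every state other than $s_0$ has an incoming arc. A strategy is an infinite path from $s_0$. It is *efficient* if each of its initial parts is a least-cost path to its last state.

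**Definition 2.1.** A problem belongs to the class $\mathcal P=\mathcal P(m,W,R,B,\varphi)$ if the following hold.

(a) At most $m$ arcs leave each state, and $|S_j|\le W$ for all $j$.

(b) For all $j$, each state of $S_j$ is joined by a path to each state of $S_{j+R}$.

(c) The arc costs are independent. Each has a density that vanishes outside $[-B,B]$, is at most $\varphi$, and is unimodal, meaning that its superlevel sets are intervals.

Condition (b) is equivalent to the Bounded Reachability Property of Schochetman and Smith [1998]. To obtain it from their property, use the states along a path to the desired state; the converse is immediate. It implies $|S_j|\le m^R$. Condition (c) covers, for example, arbitrary bounded nominal costs plus independent uniform errors of width $1/\varphi$. The costs are drawn once, and a planner who forecasts $N$ periods sees their costs exactly.

Since the class grows with each parameter, we assume throughout that
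$$m\ge2,\qquad 2\le W\le m^R,\qquad \varphi B\ge4 .$$
We define $\Lambda$ and $\Gamma$ as in the abstract, so that $\Lambda\ge\log(4m/\log m)>2$. Logarithms are natural. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

Almost surely there are no ties between distinct paths. For $j\ge0$, let $\tau_j$ be the least $n\ge1$ such that the optimal paths to all states of $S_{j+n}$ use the same arc in period $j+1$. These paths then agree in all earlier periods as well. The forward algorithm stops at $\tau=\tau_0$.

**Lemma 2.2.** *(a) The optimal costs to two states of $S_j$ differ by at most $D=2RB$.*

*(b) If $\tau_j<\infty$, then the data through period $j+\tau_j$ determine the first $j+1$ decisions of every efficient solution, whatever the later data.*

*Proof.* Part (a) is clear for $j\le R$. For $j>R$, follow the optimal path to one state until time $j-R$, and then go to the other state. For (b), an efficient solution begins with the optimal path to some state of $S_{j+\tau_j}$. $\square$

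## 3. The Costs Along an Optimal Path

Fix $j\ge0$ and $N\ge2$. Throughout this section we condition on the costs of the first $j$ periods, and we renumber the next $N$ periods as $1,\dots,N$. A path starting at the new time $0$ is charged the optimal cost of reaching its first state. Write $\operatorname{cost}_t(\pi)$ for this charge plus the cost of the first $t$ arcs of $\pi$. Fix a state $s^*$ at time $N$, and let $\gamma$ be the least-cost path to it.

We first write each density, in the usual way, as a mixture of uniform densities. Realize $\omega(e)$ as the abscissa of a uniform random point under the graph of its density. The horizontal section through that point is an interval, with left end $\alpha_e$ and length $L_e$. Given $(\alpha_e,L_e)$, the variable $\omega(e)-\alpha_e$ is uniform on $[0,L_e]$. The density of the point's height equals the length of the section at that height, so
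$$\mathbb E[1/L_e]\le\varphi. \tag{3.1}$$

A *window* is a set of periods $F=(s,t]=\{s+1,\dots,t\}$ with $0\le s<t\le N$. For $x\in\mathbb R^N$, let $x(F)=\sum_{i\in F}x_i$. For a vector $b$ indexed by the windows, let
$$K(b)=\{x\ge0:\ x(F)\le b_F\text{ for all windows }F\}.$$

Fix a path $\pi$ to $s^*$, with arcs $\pi_1,\dots,\pi_N$ and states $\pi(0),\dots,\pi(N)$. Put $x_i=\omega(\pi_i)-\alpha_{\pi_i}$. Let $\mathcal G_\pi$ be the $\sigma$-field generated by all the pairs $(\alpha_e,L_e)$ and by the costs of the arcs off $\pi$.

A *detour* on $F=(s,t]$ is a path over the periods of $F$ that uses no arc of $\pi$, ends at $\pi(t)$, and starts at $\pi(s)$. If $s=0$, it may start at any state. The condition that a given detour does not improve $\pi$ is a $\mathcal G_\pi$-measurable upper bound on $x(F)$. Let $a_F$ be the least of these bounds and of $\sum_{i\in F}L_{\pi_i}$.

**Lemma 3.1.** *Given $\mathcal G_\pi$ and the event $\gamma=\pi$, the vector $x$ is uniformly distributed on $K(a)$.*

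*Proof.* Given $\mathcal G_\pi$, the vector $x$ is uniform on a box that contains $K(a)$. Every other path to $s^*$ is obtained from $\pi$ by taking detours on disjoint windows. Hence, up to a null set, $\gamma=\pi$ exactly when $x\in K(a)$. $\square$

Let $V$ be the volume of $K(a)$. Let $V_{\le s}$ be the volume of the analogous polytope that uses only the coordinates and windows in $(0,s]$. Define $V_{>t}$ in the same way from $(t,N]$, and put $V_{\le0}=V_{>N}=1$. The next lemma says that cutting the polytope apart cannot add much volume.

**Lemma 3.2.** *With these volumes evaluated at $\pi=\gamma$,*
$$\mathbb E\left[\frac{V_{\le s}V_{>t}}{V}\right]\le W(m\varphi)^{t-s},\qquad 0\le s\le t\le N.$$

*Proof.* We have $\mathbb P(\gamma=\pi\mid\mathcal G_\pi)=V/\prod_iL_{\pi_i}$. Since different periods are independent, the expectation is at most
$$\sum_\pi \mathbb E\left[\frac{V_{\le s}}{\prod_{i\le s}L_{\pi_i}}\right]\ \mathbb E\left[\prod_{s<i\le t}\frac1{L_{\pi_i}}\right]\ \mathbb E\left[\frac{V_{>t}}{\prod_{i>t}L_{\pi_i}}\right].$$
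The first factor is the probability that the first $s$ arcs of $\pi$ form the least-cost path to $\pi(s)$. The last is at most the probability that the last $N-t$ arcs form the least-cost path from $\pi(t)$ to $s^*$. When the part of $\pi$ from time $s$ to time $t$ is fixed, each of these factors therefore sums to at most $1$. There are at most $Wm^{t-s}$ choices for that part, and the middle factor is at most $\varphi^{t-s}$ by (3.1). $\square$

**Lemma 3.3.** *There are $\mathcal G_\pi$-measurable numbers $f_1,\dots,f_N$ such that, on the event $\{\gamma=\pi,\ \tau_j>N\}$,*
$$|x((0,t])-f_t|\le D,\qquad t=1,\dots,N. \tag{3.2}$$

*Proof.* Let $U_t$ be the least value of $\operatorname{cost}_t$ over paths that share no arc with $\pi$, and put $U_t=0$ if there are none. On the given event, the optimal path $\gamma'$ to some state at time $N$ differs from $\gamma$ in period $1$. Since optimal paths are unique, $\gamma'$ shares no arc with $\gamma$. Thus $U_t\le\operatorname{cost}_t(\gamma')$.

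By Lemma 2.2(a), both $U_t$ and $\operatorname{cost}_t(\gamma)$ exceed the least optimal cost at time $t$ by an amount in $[0,D]$. So they differ by at most $D$. Finally, $U_t$ and $\operatorname{cost}_t(\pi)-x((0,t])$ are $\mathcal G_\pi$-measurable. $\square$

## 4. Prices and Relaxations

This section concerns only the polytopes $K(b)$. Fix $\lambda>0$, and let $\mu$ be the measure on $\mathbb R^N$ with density $e^{\lambda(x_1+\dots+x_N)}$. Put
$$Z(b)=\mu(K(b)),\qquad \Phi(b)=\log Z(b).$$
Marginals of log-concave functions are log-concave (Prékopa [1973]), so $\Phi$ is concave. It is finite exactly when all $b_F>0$.

The function $\Phi$ is also differentiable there. Indeed, $Z(b)$ is an integral over $0<y<b_F$ of the weighted area of the section $x(F)=y$ of the polytope defined by the other constraints. This area is continuous for $y>0$, because no facet of that polytope lies in such a section. So all partial derivatives exist, which suffices for a concave function.

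We call $\rho_F=\partial\Phi/\partial b_F\ge0$ the *price* of the window $F$. For a set $J$ of periods, put
$$\theta_b(J)=\sum_{F\supseteq J}\rho_F .$$
Let $\nu$ be the restriction of $\mu$ to $K(b)$, normalized to be a probability measure.

**Lemma 4.1.** *(a) For every vector $v$, $\ \Phi(b+v)\le\Phi(b)+\sum_F\rho_Fv_F$.*

*(b) For every period $i$ and every $y\ge0$,*
$$1-\theta_b(\{i\})\,y\ \le\ \nu(x_i\ge y)\ \le\ e^{(\lambda-\theta_b(\{i\}))y}.$$

*Proof.* Part (a) is concavity. For (b), let $v$ be the indicator vector of the windows containing $i$. Translation in $x_i$ gives $\nu(x_i\ge y)=e^{\lambda y}Z(b-yv)/Z(b)$, so (a) gives the upper bound.

Now fix the other coordinates, so that $x_i$ ranges over an interval $[0,l]$ in $K(b)$. This fiber contributes a multiple of $e^{\lambda(l-y)^+}-1$ to $Z(b-yv)$. Hence $Z(b-yv)$ is convex in $y\ge0$, and its tangent at $0$ gives the lower bound. $\square$

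Suppose now that some periods are designated as *marks*. In the rest of this section, Lipschitz constants refer to the Euclidean norm on the marked coordinates, with the other coordinates fixed.

**Lemma 4.2.** *Let $u:\mathbb R^N\to\mathbb R^N$ be continuous, with $u_i=0$ unless $i$ is a mark. Suppose the squares of the Lipschitz constants of the $u_i$ sum to at most $1/4$. Then the maps $T^\pm x=x\pm u(x)$ satisfy, for every bounded Borel set $E$,*
$$\mu(T^+E)\,\mu(T^-E)\ge\tfrac34\,\mu(E)^2 .$$

*Proof.* With the unmarked coordinates fixed, $u$ is $\frac12$-Lipschitz, so both maps are bi-Lipschitz bijections. By Schur's inequality, the eigenvalues $\xi_i$ of the derivative of $u$ satisfy $\sum|\xi_i|^2\le1/4$ almost everywhere. The product of the two Jacobians is therefore $\prod|1-\xi_i^2|\ge3/4$. The densities of $\mu$ at $T^+x$ and $T^-x$ multiply to the square of its density at $x$. Change variables and apply the Cauchy–Schwarz inequality. $\square$

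Let there be $n\ge8$ marks, where $n$ is a power of $2$. A *run* is a set of consecutive marks. A window is *full* if it contains all the marks. It is *wide* if it contains one of the first $n/4$ marks and one of the last $n/4$, and *narrow* otherwise.

The next result says that if nearly all of the price is carried by full windows, then $\Phi$ is nearly linear over a long range.

**Proposition 4.3.** *There is a constant $c_0$ with the following property. Let $q>0$ and $q_r=q(n/r)^{1/4}$. Suppose that*

*(i) for each run of $r$ marks, the windows that contain it and are not full have total price at most $q_r$;*

*(ii) $\theta_b(\{i\})\le q_1$ for each mark $i$.*

*If $v$ is the indicator vector of the wide windows and $z=c_0/q$, then*
$$\Phi(b+zv)+\Phi(b-zv)\ge2\Phi(b)-2 .$$

*Proof.* Write $|F|$ for the number of marks in $F$, and $g_F(x)=b_F-x(F)$ for its slack. If $|F|\ge1$, the *rank* of $F$ is the largest power of two $r'$ with $2r'-1\le|F|$. Thus $|F|<4r'$. A narrow window has $|F|\le3n/4$, and so has rank at most $n/4$. Until Step 4, $z>0$ is arbitrary.

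*Step 1: a deformation that respects short constraints.* Let $P$ be a run of $r$ marks and let $0<r^*\le r/2$. Call a window *short* if it is narrow and has rank at most $r^*$. For $i\in P$, define
$$w_i=\left[\min\left\{1,\ \frac{x_i\sqrt r}{20z},\ \min_{F\ni i,\ F\text{ short}}\frac{g_F}{20z}\sqrt{\frac r{|F|}}\right\}\right]^+,\qquad u^P_i=\frac{z\,w_i}{\max\{r/2,\ \sum_{k\in P}w_k\}} .$$
Put $u_i^P=0$ for $i\notin P$. Then $0\le u^P(F)\le z$ for all $F$. We have $u_i^P\le2zw_i/r$, and short windows have $|F|\le2r$. It follows that on $K(b)$,
$$u^P_i\le x_i\ \text{ for all }i,\qquad u^P(F)\le g_F\ \text{ for all short }F. \tag{4.1}$$

Each $w_i$ has Lipschitz constant at most $\sqrt r/(20z)$. Hence each $u_i^P$ has Lipschitz constant at most
$$z\left(\frac2r+\frac4r\right)\frac{\sqrt r}{20z}=\frac{0.3}{\sqrt r}.$$
The squares of these constants sum to at most $0.09$. So Lemma 4.2 applies to $u^P$, and also to $u^P-u^Q$ for disjoint runs $P$ and $Q$.

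We shall prove the following by induction on the powers of two $r\le n/4$.

**A($r$).** For all runs $P,Q$ of $r$ marks and all $z>0$,
$$\nu\big(g_F<z\text{ for some window }F\supseteq P\text{ disjoint from }Q\big)\le C_1\sqrt{zq_r}.$$

*Step 2: the deformation usually has its full size.* In the setting of Step 1, suppose that A($r'$) holds for all powers of two $r'\le r^*$. We claim that
$$\nu\big(u^P(P)<z\big)\le\left(10+620\,C_1(r^*/r)^{1/8}\right)\sqrt{zq_r}. \tag{4.2}$$

Fix $i\in P$. By Lemma 4.1(b) and (ii), the event $x_i<20z/\sqrt r$ has probability at most $\min\{1,20zq_r\}\le5\sqrt{zq_r}$. The only other way to have $w_i<1$ is for a short window $F\ni i$, of some rank $r'$, to have $g_F<40z\sqrt{r'/r}$.

Such a window contains a run of $r'$ marks that begins or ends at $i$. Being narrow, it misses either the first $r'$ marks or the last $r'$ marks. By four applications of A($r'$) for each rank, this second event has probability at most
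$$\sum_{r'\le r^*}4\sqrt{40}\,C_1\,(r'/r)^{1/8}\sqrt{zq_r}\ \le\ 310\,C_1(r^*/r)^{1/8}\sqrt{zq_r}.$$
If $u^P(P)<z$, then $w_i<1$ for more than half of the marks in $P$. Markov's inequality now gives (4.2).

*Step 3: proof of A($r$).* We may assume that $P$ and $Q$ are disjoint. Let $M$ be a power of two with $1240M^{-1/8}\le1/2$. Take $r^*=r/M$ and $u=u^P-u^Q$. If $r<M$, there are no short windows and the induction hypothesis is not needed.

Call a window *long* if it meets $P\cup Q$, is not full, and has rank greater than $r^*$. Windows of rank at most $r^*$ have fewer than $n/2$ marks, and so are narrow. Thus each window meeting $P\cup Q$ is short, long or full.

Partition the marks into runs of $r_1=\max\{1,r/M\}$ marks. A long window has at least $2r_1-1$ marks. It therefore contains a part that meets $P\cup Q$ or is adjacent to such a part. There are at most $2M+6$ of these parts. By (i), the long windows have total price at most $C_2q_r$, where $C_2=(2M+6)M^{1/4}$.

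Let $K'$ be obtained from $K(b)$ by raising the bound of each long window by $z$. With $y=C_2zq_r$, Lemma 4.1(a) gives $\mu(K')\le e^yZ(b)$.

Let $E\subseteq K(b)$ be the event in A($r$), intersected with the event $u^P(P)=u^Q(Q)=z$. On $E$, the maps $T^\pm$ leave the sums over full windows unchanged. By (4.1), they preserve nonnegativity and the short constraints. Hence $T^\pm E\subseteq K'$. On the other hand, $T^+$ adds $z$ to the sum over a window whose slack is less than $z$. So $T^+E$ is disjoint from $K(b)$, and Lemma 4.2 gives
$$\tfrac34\,\nu(E)^2\le(e^y-1)e^y .$$
This implies $\nu(E)\le3\sqrt y$ for $y\le1$, and the same bound is trivial for $y>1$.

Adding (4.2) for $P$ and for $Q$, the probability in A($r$) is at most
$$\big(3\sqrt{C_2}+20+C_1/2\big)\sqrt{zq_r}.$$
The choice $C_1=6\sqrt{C_2}+40$ completes the induction.

*Step 4: conclusion.* Let $P$ be the middle $n/2$ marks, and take $r^*=n/4$ and $u=u^P$. Every narrow window that contains a mark is now short. Let $E$ be the subset of $K(b)$ on which $u(P)=z$. By (4.2), $\nu(E)\ge1/2$ when $z=c_0/q$ and $c_0$ is small enough.

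Every wide window contains $P$, so (4.1) gives $T^\pm E\subseteq K(b\pm zv)$. By Lemma 4.2,
$$Z(b+zv)\,Z(b-zv)\ge\tfrac3{16}Z(b)^2\ge e^{-2}Z(b)^2.\qquad\square$$

## 5. The Length of the Solution Horizon

We next show that the properties found in Lemmas 3.2 and 3.3 cannot hold together over a long horizon.

**Proposition 5.1.** *Let $K(a)\subseteq\mathbb R^N$ have volume $V>0$, where $N\ge2$. Let $h,D\ge0$ and $0<\lambda\le\kappa$. Suppose that*

*(i) $V_{\le s}V_{>t}\le e^h\kappa^{t-s}V$ for all $0\le s\le t\le N$;*

*(ii) for some $f_1,\dots,f_N$, the inequalities (3.2) hold on at least half of the volume of $K(a)$.*

*Then, with $\Lambda_0=1+\log(\kappa/\lambda)$ and $H=\lceil h+6\lambda D+3\rceil$,*
$$\log N\le C\left(\Lambda_0+\sqrt{\Lambda_0H}\right).$$

*Proof. Step 1: an initial price.* Lower each $a_{(0,t]}$, if necessary, to $f_t+D$. For $1\le t<N$, lower $a_{(t,N]}$, if necessary, to $f_N-f_t+2D$. No point satisfying (3.2) is lost.

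Let $y_0\le f_N+D$ be the resulting bound for $(0,N]$. Let $\psi(y)$ be the value of $\Phi$ when this bound is lowered further to $y\in(0,y_0]$. Then
$$\psi(y)\le\log V+\lambda y,\qquad \psi(y_0)\ge\log(V/2)+\lambda(f_N-D).$$
Since $\psi(y)\to-\infty$ as $y\to0$, some $y$ maximizes $2\psi(y)-\lambda y$ on $(0,y_0]$. Let $b^0$ be the corresponding vector of bounds. At $b^0$, the window $(0,N]$ has price at least $\lambda/2$. Moreover,
$$\psi(y)\ \ge\ 2\psi(y)-\lambda y-\log V\ \ge\ 2\psi(y_0)-\lambda y_0-\log V,$$
so that
$$Z(b^0)\ge\tfrac14\,V e^{\lambda(f_N-3D)}. \tag{5.1}$$

*Step 2: limits on volume and price.* We may assume $N\ge H$. Divide the periods into consecutive *cells* of $H$ periods, ignoring any remainder. A *block* is a union of consecutive cells whose number is a power of two. Call $(b,I)$ *admissible* if $I$ is a block, $b\ge b^0$, and $b_F=b^0_F$ for every window $F$ that does not contain $I$.

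Let $(b,I)$ be admissible, and choose $t$ with $t,t+1\in I$. No window inside $(0,t]$ or $(t,N]$ contains $I$. Hence $x((0,N])\le f_N+3D$ on $K(b)$, and by (i) the volume of $K(b)$ is at most $e^hV$. With (5.1), this gives
$$\Phi(b)\le\Phi(b^0)+H. \tag{5.2}$$

Put $\theta_0=30\kappa$. We claim that
$$\text{each cell of }I\text{ contains a period }i\text{ with }\theta_b(\{i\})\le\theta_0. \tag{5.3}$$
Suppose the cell $(s,t]$ has no such period. By Lemma 4.1(b), each of its coordinates has $\nu$-mean at most $2/\theta_0$. So $x((s,t])\le4H/\theta_0$ with probability at least $1/2$. This inequality confines the $H$ coordinates of the cell to a simplex of volume at most $(4e/\theta_0)^H$. By (i) and (5.1),
$$\tfrac12Z(b^0)\le\tfrac12Z(b)\le e^{\lambda(f_N+3D)}\,e^hV\left(\frac{4e\kappa}{\theta_0}\right)^H\le4e^{h+6\lambda D-H}Z(b^0)\le4e^{-3}Z(b^0).$$
This contradiction proves (5.3). In particular, $\theta_b(I)\le\theta_0$.

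*Step 3: passing to a smaller block.* Fix $0<\varepsilon\le\varepsilon_0=\min\{1/4,\ c_0/48\}$. For an admissible pair whose block has $n$ cells, write $\theta=\theta_b(I)$ and define
$$\Pi(b,I)=\log\theta+\varepsilon\log n+C_3\varepsilon^2\,\Phi(b),\qquad C_3=\frac{24}{c_0}\left(\frac{48}{c_0}+1\right).$$
We claim that if
$$\varepsilon\theta n^{1/4}\ge\theta_0, \tag{5.4}$$
then there is an admissible pair with a smaller block and no smaller value of $\Pi$.

If some block $J\subset I$ with $n'<n$ cells has $\theta_b(J)\ge\theta(n/n')^\varepsilon$, take $(b,J)$. Suppose there is no such block. Mark one period as in (5.3) in each cell of $I$. Note that (5.4) implies $n\ge256$. We verify the hypotheses of Proposition 4.3 with $q=6\varepsilon\theta$.

A run of $r\ge4$ marks surrounds $r-2$ whole cells, and hence surrounds a block $J$ of at least $r/4$ cells. Every window containing the run contains $J$. The windows containing $I$ are full, and they contribute $\theta$ to $\theta_b(J)$. So the windows that contain the run and are not full have total price at most
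$$\theta\big((4n/r)^\varepsilon-1\big)\le4\varepsilon\theta(4n/r)^{1/4}\le q_r .$$
For $r\le3$, (5.4) gives $\theta_0\le q_r$. By (5.3), this settles the remaining runs and also hypothesis (ii).

Take $z$ and $v$ from Proposition 4.3, and put $\beta=\theta z=c_0/(6\varepsilon)\ge8$. The concave function $\chi(y)=\Phi(b+yv)-\Phi(b)$ has slope $\eta\ge\theta$ at $0$. The proposition gives $\chi(z)\ge-\chi(-z)-2\ge\eta z-2$. By concavity,
$$\chi(z/2)\ge\frac\beta2-1\ge\frac\beta4,\qquad \chi'(z/2)\ge\frac{\chi(z)-\eta z/2}{z/2}\ge\theta\left(1-\frac4\beta\right).$$

Let $b'=b+(z/2)v$, and let $I'$ be the middle half of $I$. Every wide window contains $I'$. Hence $(b',I')$ is admissible, and $\theta_{b'}(I')\ge\chi'(z/2)$. Therefore
$$\Pi(b',I')-\Pi(b,I)\ \ge\ -\frac8\beta-\varepsilon+C_3\varepsilon^2\,\frac\beta4\ =\ 0,$$
which proves the claim.

*Step 4: conclusion.* Start from $b^0$ and a block of $n_0>N/(2H)$ cells. For this pair, $\theta\ge\lambda/2$. Apply Step 3 until (5.4) fails. For the final pair,
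$$\log\theta+\varepsilon\log n=(1-4\varepsilon)\log\theta+4\varepsilon\log(\theta n^{1/4})\le\log\theta_0+4\varepsilon\log\frac1\varepsilon\le\log\theta_0+2 .$$
Comparing the first and last values of $\Pi$, and using (5.2), we obtain
$$\log n_0\le\frac{\log(60\kappa/\lambda)+2}{\varepsilon}+C_3\varepsilon H .$$
Now take $\varepsilon=\min\{\varepsilon_0,\sqrt{\Lambda_0/H}\}$, and note that $\log N\le\log n_0+2\sqrt H$. $\square$

This yields the first of our two main results.

**Theorem 5.2.** *There is a constant $C$ such that, with $N=\lceil e^{C\Gamma}\rceil$, every problem in $\mathcal P$ satisfies*
$$\mathbb P(\tau_j>iN)\le(5/8)^i,\qquad i,j\ge0 .$$
*In particular, $\mathbb E\tau_j\le3N$. Almost surely the efficient solution is unique and average optimal, and each of its decisions is found at a finite horizon.*

*Proof.* Work in the setting of section 3, with
$$\kappa=m\varphi,\qquad \lambda=\frac{\log W}{RB},\qquad e^h=4(N+1)^2W .$$
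Then $\kappa/\lambda=e^\Lambda$ and $\lambda D=2\log W$. The conclusion of Proposition 5.1 would imply
$$\log N\le C'\left(\Lambda+\sqrt{\Lambda\log W}+\sqrt{\Lambda\log N}\right),$$
which is false when $C$ is large enough. So its hypotheses (i) and (ii) cannot both hold.

By Lemma 3.2, Markov's inequality and a union bound, the polytope of $\gamma$ satisfies (i) with probability at least $3/4$. In that case (ii) fails, and Lemmas 3.1 and 3.3 show that $\tau_j>N$ has conditional probability at most $1/2$. Thus $\tau_j\le N$ with probability at least $3/8$, given any costs in the first $j$ periods.

The event $\tau_{j+kN}\le N$ depends only on the first $j+(k+1)N$ periods, and it implies $\tau_j\le(k+1)N$. Conditioning successively on these events for $k=0,\dots,i-1$ gives the tail bound.

All the $\tau_j$ are therefore almost surely finite, and uniqueness follows from Lemma 2.2(b). With bounded costs and bounded reachability, an efficient solution exists and is average optimal by Schochetman and Smith [1998]. $\square$

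## 6. Problems with Long Solution Horizons

In this section, $m\ge3$ and $R,W\ge4$. Put
$$\sigma=1/\varphi\le B/4,\qquad p=\lfloor(m-1)/2\rfloor,\qquad \delta=\sigma/p\le4/(m\varphi),\qquad r=\lfloor R/2\rfloor .$$

A *link* consists of $p$ parallel arcs with independent costs uniform on $[0,\sigma]$. Its cost $\zeta$ is the least of these. It has a log-concave density, mean at most $\delta$, and $\mathbb P(\zeta\le4\delta)\ge1-e^{-4}\ge0.98$.

A *lane* is a finite layered network of links with one source and one sink, in which every state lies on a path from source to sink. One link leaves the source, and at most two leave any other state. Its *length* is its number of periods, and its *width* is its largest number of states at one time.

Take two independent copies of a lane, and let $d(u,v)$ be the least cost from $u$ to $v$ within a copy. The lane has *spread* $\Delta$ if, with probability at least $1/2$,
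$$|d(u,v)-d(u',v')|\le\Delta$$
for all connected pairs $(u,v)$ and $(u',v')$, in either copy, that have the same starting and ending times.

**Lemma 6.1.** *Suppose a lane has length $T$, width $w$ and spread $\Delta$, where*
$$4w\le W,\qquad 2w\le m^{r-1},\qquad \Delta<rB/4 .$$
*Then there are two problems in $\mathcal P$, with the same network and the same realized costs in periods $1,\dots,T$, whose efficient solutions have different first decisions with probability at least $1/2$.*

*Proof.* Take two copies of the lane, identify their sources with $s_0$, and prolong each sink by an infinite chain of single arcs. Call all these states lane states.

For each $i\ge0$, join every lane state at time $ir$ to one new state at time $ir+1$. Make this new state the root of a tree of depth $r-1$ and out-degree at most $m$, whose leaves are the lane states at time $(i+1)r$. The new arcs have costs uniform on $[B-\sigma,B]$. Passing through them from time $ir$ to time $(i+1)r$ is a *transfer*. The network has out-degree at most $m$ and width at most $4w$. It satisfies Definition 2.1(b) because $2r\le R$.

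In problem $k\in\{1,2\}$, chain $k$ has costs uniform on $[0,\sigma]$, and the other chain has costs uniform on $[B-\sigma,B]$. Let $\gamma_k$ cross copy $k$ at least cost and then follow chain $k$. No path without transfers reaches a state of $\gamma_k$ more cheaply.

Assume the event in the definition of spread. Consider a path to a state of $\gamma_k$ that has $l\ge1$ transfers. Each transfer costs at least $r(B-2\sigma)\ge rB/2$ more than $\gamma_k$ does in the same periods. Each of the at most $l+1$ remaining segments saves at most $\Delta$. Since $lrB/2>(l+1)\Delta$, the path is more expensive than $\gamma_k$. So $\gamma_k$ is efficient in problem $k$, and by Theorem 5.2 it is almost surely the only efficient solution. $\square$

We therefore need long lanes of small spread. Putting networks in series increases the fluctuations of the least cost, and offering a choice between parallel copies can reduce them again. We measure both effects by hazard rates.

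Let $X$ have a log-concave density $f$, tail $G(x)=\mathbb P(X>x)$, and hazard rate $h=f/G$. The hazard rate is nondecreasing where $G>0$, so
$$h(x)<\theta\quad\text{implies}\quad G(x-y)\le e^{\theta y}G(x)\ \text{ for all }y\ge0. \tag{6.1}$$
Write $X\in\mathcal L(\theta,A)$ if $h\ge\theta(1-AG)$ wherever $G>0$.

**Lemma 6.2.** *Let $0<\theta\le1/(100\delta)$ and $0<\varepsilon\le1/2$. Let $X'$ be a copy of $X$, and let $\zeta,\zeta'$ be link costs, all four being independent.*

*(a) $-\zeta\in\mathcal L(\theta,4)$.*

*(b) If $X\in\mathcal L(\theta,A)$, then $\max\{X-\zeta,X'-\zeta'\}\in\mathcal L(\theta,\max\{4,2A/3\})$.*

*(c) If $X\in\mathcal L(\theta,4)$, then $X+X'\in\mathcal L((1-\varepsilon)\theta,\ 64e^{40/\varepsilon})$.*

*Proof.* Log-concavity is preserved by convolution. It is also preserved by taking the maximum of two independent copies, whose density is $2f(1-G)$.

(a) If $G(x)>0$ and $h(x)<\theta$, then $x<0$. By (6.1), $G(x)\ge e^{-0.04}G(x-4\delta)\ge0.98e^{-0.04}>1/4$.

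(b) Let $Y=X-\zeta$. Its hazard rate at $x$ is a weighted average of the values $h(x+\zeta)$, and so is at least $h(x)$. If it is less than $\theta$, then (6.1) gives
$$0.98\,G(x)\le G_Y(x-4\delta)\le e^{0.04}G_Y(x).$$
Hence $Y\in\mathcal L(\theta,1.1A)$.

Put $g=G_Y(x)$. The maximum of two copies of $Y$ has tail $\bar g=g(2-g)$. Its hazard rate is
$$h_Y(x)\left(1-\frac g{2-g}\right)\ge\theta\left(1-1.1Ag-\frac g{2-g}\right).$$
We need only consider $\bar g<1/4$, in which case $2-g\ge1.86$. The hazard rate is then at least $\theta(1-(0.6A+0.3)\bar g)$. Finally, $0.6A+0.3\le\max\{4,2A/3\}$.

(c) Translate $X$ so that $G(0)=1/8$. For $y\ge0$, we then have $f(y)\ge\theta G(y)/2$ and $G(y)\le e^{-\theta y/2}/8$. Let $f_2$ and $G_2$ be the density and tail of $X+X'$. Fix $x>0$, and put $k(y)=G(y)G(x-y)$. This function is log-concave and symmetric about $x/2$, so it is nondecreasing up to $x/2$.

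From $f\ge\theta(G-4G^2)$, we obtain
$$f_2(x)\ge\theta\big(G_2(x)-4\,\mathbb E\,G(x-X')^2\big).$$
The last expectation is the probability that $X'$ plus the minimum of two further copies of $X$ exceeds $x$. It therefore equals $2\int fk$. Also,
$$G_2(x)\ge\int_{x/4}^{3x/4}f(y)G(x-y)\,dy\ge\frac{\theta x}4\,k(x/4).$$
Splitting $\int fk$ at $x/4$ now gives
$$\int fk\ \le\ k(x/4)+G(x/4)\,G_2(x)\ \le\ \frac5{\theta x}\,G_2(x).$$

Thus the hazard rate of the sum at $x>0$ is at least $\theta-40/x$. Wherever it is less than $(1-\varepsilon)\theta$, we must have $x<40/(\varepsilon\theta)$. At such a point, (6.1) gives $G_2(x)\ge e^{-40/\varepsilon}G_2(0)\ge e^{-40/\varepsilon}/64$, so the required inequality is trivial there. $\square$

**Lemma 6.3.** *For $0<\varepsilon\le1/2$ and each integer $k\ge1$, there is a lane of length at least $2^k$, width at most $e^{Ck/\varepsilon}$, and spread $C\delta(k/\varepsilon)e^{2\varepsilon k}$.*

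*Proof.* To *double* a network, take two copies, identify their sinks, and join a new source to each old source by a link. Let $\mathcal N_0$ be a single link. Obtain $\mathcal N_{i+1}$ by placing two copies of $\mathcal N_i$ in series and then doubling $\ell=\lceil110/\varepsilon\rceil$ times. Our lane is a link followed by $\mathcal N_k$. Its width is $w\le2^{k\ell}$, and its length satisfies $2^k\le T\le2^k(\ell+1)$.

Let $Y_i$ be the least cost of crossing $\mathcal N_i$, and put $\theta_i=(1-\varepsilon)^i/(100\delta)$. Since $(2/3)^\ell\,64e^{40/\varepsilon}\le4$, Lemma 6.2 gives $-Y_i\in\mathcal L(\theta_i,4)$ by induction. For $i\le k$, the density of $-Y_i$ is therefore at least $\theta_k/16$ at the point where its tail equals $1/8$.

A log-concave variable with standard deviation $s$ has density at most $1/s$, and it deviates from its mean by more than $ys$ with probability at most $e^{1-y}$ (Lovász and Vempala [2007]). Hence
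$$\mathbb E\exp\big(c\,\theta_k|Y_i-\mathbb EY_i|\big)\le2,\qquad 0\le i\le k. \tag{6.2}$$

The time windows occupied by the copies of the $\mathcal N_i$ are nested or disjoint. Split any window $(t,t']$ into the maximal such windows inside it and the remaining single periods. For each $i$, at most two windows of level $i$ meet $(t,t']$ without lying inside it, and each has $\ell+2$ immediate constituents. So there are at most $n=2k(\ell+2)+2$ pieces.

In each piece, a path crosses a single link or a whole copy of some $\mathcal N_i$. Call the resulting sequence of links and copies its *itinerary*. The least cost of an itinerary is a sum of at most $n$ independent variables satisfying (6.2), and its mean depends only on $t$ and $t'$. Each $d(u,v)$ is one of these sums.

Two copies of the lane have at most $2wT^22^n$ itineraries in all. The probability that some sum differs from its mean by more than $y$ is thus at most $2wT^24^ne^{-c\theta_ky}$. This is at most $1/2$ for $y=Ck\ell/\theta_k$. So the lane has spread $2y$, and $1/\theta_k\le100\delta e^{2\varepsilon k}$. $\square$

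We can now show that Theorem 5.2 is sharp up to the constant in the exponent.

**Theorem 6.4.** *Let $m\ge3$ and $R,W\ge4$. For some integer $T\ge\max\{1,\,c\,e^{c\Gamma}\}$, there are two problems in $\mathcal P$ with identical data in periods $1,\dots,T$ whose efficient solutions have different first decisions with probability at least $1/2$.*

*Proof.* We apply Lemma 6.1. Note that $r\ge2R/5$, $\ r-1\ge R/5$, and $\delta e^\Lambda\log W\le4RB$.

Suppose first that $\log W\ge C_4\Lambda$. In Lemma 6.3, take
$$\varepsilon=\sqrt{\Lambda/\log W},\qquad k=\left\lfloor c_1\sqrt{\Lambda\log W}\right\rfloor .$$
The width $w$ is at most $W^{Cc_1}$. If $c_1\le1/2$, the spread is at most
$$Cc_1\delta\,e^{2c_1\Lambda}\log W\le4Cc_1RB .$$
Choose $c_1$ so small that the spread is less than $rB/4$ and $w\le W^{1/10}$. Then choose $C_4$ so large that $\varepsilon\le1/2$, $k\ge1$ and $W^{1/10}\ge4$. Now $4w\le W^{1/5}\le m^{r-1}$, so Lemma 6.1 applies with $T\ge2^k$. Since $\Gamma\le2\sqrt{\Lambda\log W}$ in this case, the result follows.

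Suppose next that $\log W<C_4\Lambda$, so that $\Gamma\le C\Lambda$. A chain of $T$ links has width $1$. By Markov's inequality it has spread $4T\delta$, and for $T=1$ it also has spread $\sigma$. Lemma 6.1 therefore applies with $T=\max\{1,\lfloor e^\Lambda/160\rfloor\}$. $\square$

On the event in Theorem 6.4, no procedure can certify the first decision from $T$ periods of data. A procedure that merely guesses it from those data is wrong with probability at least $1/4$ on one of the two problems.

**Corollary 6.5.** *If $m\ge3$, $R\ge4$, $4\le W\le m^R$ and $\varphi B\ge4$, then*
$$e^{c\Gamma}\le\sup_{\mathcal P}\mathbb E\,\tau\le e^{C\Gamma}.$$
*The lower bound also holds for the horizon of any algorithm that certifies the first efficient decision. If $m,\varphi,B$ are fixed and $W=m^R$, the supremum is $\exp(\Theta(\sqrt R))$.*

*Proof.* The upper bound is Theorem 5.2. By Theorem 6.4, a certifying horizon, which is at least $1$, exceeds $T$ with probability at least $1/2$. Its mean is then at least $1+T/2\ge\max\{3/2,\ ce^{c\Gamma}/2\}$, which is at least $e^{c'\Gamma}$ for a smaller constant $c'$. By Lemma 2.2(b), this applies to $\tau$. When $W=m^R$, the quantity $\Lambda=\log(m\varphi B/\log m)$ does not depend on $R$. $\square$

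## 7. Application to Equipment Replacement

Consider a single machine subject to technological change. In each period, between one and $m$ types of machine are on the market, where $m\ge2$. No machine serves for more than $\ell$ periods.

At the start of a period, the owner either sells the current machine for its salvage value or, if its life permits, pays for maintenance and retains it. After a sale, the owner buys a new machine, at a price that includes its first period of operation. Otherwise the owner pays the cost of operating the old one.

Assume that the salvage values, maintenance costs, purchase prices and operating costs of all machines in all periods are independent. Assume also that each has a unimodal density on $[-B,B]$ bounded by $\varphi\ge4/B$. These densities may depend in any way on the period and on the type and age of the machine.

**Theorem 7.1.** *Under these assumptions, the efficient replacement schedule is almost surely unique and average optimal. Each of its decisions is determined by a forecast whose expected length beyond that decision is at most $(m\ell\varphi B)^C$.*

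*Proof.* Split each period into two stages. The state between the stages is either the retained machine or the absence of a machine. Each arc then carries exactly one of the independent quantities, with salvage values entering as negative costs. There are at most $m$ decisions per state and at most $W=m\ell+2$ states per stage.

A machine in service in period $j+\ell+1$ was bought after period $j$. From any state of period $j$, the owner can replace in every period until that purchase and then retain the machine. The state with no machine is reached by selling. Thus Definition 2.1(b) holds with $R=2\ell+2$. It follows that $\Gamma\le C\log(m\ell\varphi B)$, and Theorem 5.2 applies. $\square$
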